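# Uniqueness and multiplicity of optimal controls in bilinear pointwise tracking: one versus two tracking points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the local second order theory of Otárola, Quero, and Sasso for bilinear pointwise tracking can be made global. The state equation is a semilinear elliptic PDE in a Lipschitz domain of dimension two or three. With at least two tracking points, we show that for any admissible nonlinearity, control bounds, targets, and regularization parameter, there are polynomial forcing terms with arbitrarily many globally optimal controls. With one tracking point and a PDE that is linear in the state, we give a necessary and sufficient condition for the stationary control to be unique for all forcing terms. It involves neither the target nor the regularization parameter. For the Laplacian and the constraints $0\le u\le\mathtt b$, it reads $\mathtt b\le\mathtt b^*$. In the plane, $\mathtt b^*\ge 1/(2|\Omega|)$, and this order is attained on every convex domain. In three dimensions, $\mathtt b^*$ is positive but can be arbitrarily small on boxes of unit volume.

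## 1. Introduction

This paper concerns the number of solutions of a bilinear optimal control problem with pointwise tracking. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let $\mathcal D\subset\Omega$ be finite and nonempty. Given targets $\{y_t\}_{t\in\mathcal D}$, $\alpha>0$, and $f\in L^2(\Omega)$, the problem is to minimize
$$
J(y,u)=\frac12\sum_{t\in\mathcal D}(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\tag{1.1}
$$
subject to the *state equation*
$$
-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}
$$
and the *control constraints*
$$
u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e.}\},\qquad-\infty<\mathtt a<\mathtt b<\infty.\tag{1.3}
$$

Bilinear elliptic problems with distributed observation are analyzed in [3, 11]. Problem (1.1)–(1.3) was introduced by Otárola, Quero, and Sasso [13], who later studied its discretization [14]. Since the problem is not convex, their optimality theory is local: a stationary control that satisfies a second order condition has quadratic growth in some neighborhood [13, Theorem 4.8]. We ask when this condition holds automatically and when the neighborhood can be taken to be all of $\mathbb U_{ad}$.

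For additive controls, Ahmad Ali, Deckelnick, and Hinze [1] prove global optimality when the adjoint state is small in terms of $\alpha$. Pighin [15] constructs a distributed target with two global minimizers. Christof and Hafemeyer [4] show that a non-affine, weakly continuous control-to-state map yields more than one minimizer for some desired state and desired control. These results do not cover (1.1)–(1.3), where the control is bilinear, the desired control is zero, and only finitely many values are observed.

The answer depends on the number of tracking points. Under the assumptions of [13], recalled in section 2.2, we prove the following.

- *Two or more points.* Fix all data except $f$. For every $k$, some polynomial $f$ yields more than $k$ global solutions, and some stationary control then violates the second order condition (Theorem 4.2 and Corollary 4.4). This holds however large $\alpha$ is and however small the control bounds are.
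- *One point, semilinear equation.* If the control bounds are small enough, the stationary control is unique and has quadratic growth on all of $\mathbb U_{ad}$ (Theorem 5.2). The smallness condition does not involve $\alpha$ or $y_t$. If $a$ is affine in $y$, it does not involve $f$ either.
- *One point, exact criterion.* If $a$ is affine in $y$, uniqueness for all $f$ is equivalent to the nonnegativity of an explicit family of quadratic forms (Theorem 5.5).
- *The threshold.* For one point, $a\equiv0$, and $\mathtt a=0$, the criterion reads $\mathtt b\le\mathtt b^*$. We have $\mathtt b^*\ge1/(2|\Omega|)$ on all planar Lipschitz domains, with a matching upper bound on convex ones. No lower bound in terms of the volume holds in three dimensions (Theorem 5.6).

The dichotomy comes from the set of adjoint states of the linearized equation. For one point this set is convex. For two points with residuals of opposite signs, its convex hull contains elements that need arbitrarily many terms to be represented.

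We borrow several ideas. The fixed point argument in section 3 follows the approach to Chebyshev sets of Klee [10], whose theorem underlies [4]. The nested family in section 4 is suggested by the Lovász extension [12]. Using the Green's function as the unknown is the occupation measure idea of stochastic control [8]. The planar part of Lemma 5.1 is a version of the Cranston–McConnell inequality [7], proved by the level set method of [2, 5]; we give a proof to obtain an explicit constant. That inequality also fails in three dimensions [7].

Section 2 collects preliminaries. Section 3 relates the number of global solutions to convex combinations of adjoint states. Sections 4 and 5 treat several tracking points and one tracking point, respectively.

## 2. Notation and assumptions

### 2.1. Notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. The first Dirichlet eigenvalue of $-\Delta$ is $\Lambda$, and $\mathtt c:=\max\{|\mathtt a|,|\mathtt b|\}$.

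### 2.2. Assumptions

The following hypotheses, which are those of [13], hold throughout.

- **(A.1)** $a$ is a Carathéodory function, $C^2$ in $y$, with $a(\cdot,0)\in L^2(\Omega)$.
- **(A.2)** $\partial_ya\ge a_0$ for some $a_0\in L^\infty(\Omega)$ with $a_0+\mathtt a\ge0$.
- **(A.3)** On each set $\Omega\times[-\mathfrak m,\mathfrak m]$, the functions $\partial_ya$ and $\partial_y^2a$ and the Lipschitz constant of $\partial_y^2a$ in $y$ are bounded by a constant $C_{a,\mathfrak m}$.

We set $a_1:=\partial_ya(\cdot,0)$.

### 2.3. Green's functions and optimality conditions

For $0\le V\in L^\infty(\Omega)$, let $G_V$ be the inverse of $-\Delta+V$ with Dirichlet conditions, and let $g_V^t$ be its Green's function with pole $t$. We use these standard facts. The operator $G_V$ is self-adjoint and positivity improving, it maps $L^2(\Omega)$ into $C(\bar\Omega)$, and $G_V\varphi(t)=(\varphi,g_V^t)$. Moreover,
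$$
\|G_V\varphi\|_\infty\le C_\Omega\|\varphi\|,\qquad\|\nabla G_V\varphi\|\le\|\varphi\|_{H^{-1}(\Omega)},\qquad\|G_V\varphi\|\le\frac{\|\varphi\|}{\Lambda+\operatorname{ess\,inf}V}.\tag{2.1}
$$
The function $g_V^t$ is continuous on $\bar\Omega\setminus\{t\}$, and positive and locally $H^2$ in $\Omega\setminus\{t\}$. It vanishes on $\partial\Omega$, tends to $+\infty$ at $t$, and decreases as $V$ increases. Finally,
$$
g_V^t-g_W^t=G_V\big((W-V)g_W^t\big),\qquad G_V\varphi-G_W\varphi=G_V\big((W-V)G_W\varphi\big).\tag{2.2}
$$

Each $u\in\mathbb U_{ad}$ has a unique state $y_u$, which is Hölder continuous, uniformly for $f$ in bounded sets [13, Theorems 3.1 and 3.2]. If $y$ and $\bar y$ are the states for $(u,f)$ and $(\bar u,\bar f)$, subtracting the equations gives
$$
y-\bar y=G_W\big(f-\bar f-(u-\bar u)\bar y\big),\qquad W=u+\int_0^1\partial_ya(\cdot,\bar y+s(y-\bar y))\,ds\ge0.\tag{2.3}
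$$
In particular, $\|y_u\|_\infty\le C_\Omega\|f-a(\cdot,0)\|$.

The reduced cost $j(u)=j_f(u):=J(y_u,u)$ is of class $C^2$ and has a global minimizer in $\mathbb U_{ad}$ [13, Theorem 4.1 and Lemma 4.6]. Its gradient is
$$
j'(u)=\alpha u-y_up_u,\qquad p_u=\sum_{t\in\mathcal D}(y_u(t)-y_t)\,g^t_{\partial_ya(\cdot,y_u)+u}.
$$
We call $\bar u\in\mathbb U_{ad}$ *stationary* if
$$
j'(\bar u)\,(u-\bar u)\ge0\quad\text{a.e. in }\Omega\qquad\forall u\in\mathbb U_{ad}.\tag{2.4}
$$
Local solutions are stationary. The critical cone $C_{\bar u}$ consists of all $h\in L^2(\Omega)$ with $h\ge0$ where $\bar u=\mathtt a$, $h\le0$ where $\bar u=\mathtt b$, and $h=0$ where $j'(\bar u)\ne0$. The second order condition is
$$
j''(\bar u)h^2>0\qquad\forall h\in C_{\bar u}\setminus\{0\}.\tag{SSC}
$$
By [13, Theorem 4.8], if a stationary $\bar u$ satisfies (SSC), there are $\mu,\sigma>0$ with $j(u)\ge j(\bar u)+\frac\mu2\|u-\bar u\|^2$ for all $u\in\mathbb U_{ad}$ such that $\|u-\bar u\|\le\sigma$.

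**Lemma 2.1 (continuity).**

(i) *If $0\le V_n\rightharpoonup^*V$ in $L^\infty(\Omega)$ and $\varphi_n\rightharpoonup\varphi$ in $L^2(\Omega)$, then $g_{V_n}^t\to g_V^t$ and $G_{V_n}\varphi_n\to G_V\varphi$ in $L^2(\Omega)$.*

(ii) *If $u_n\rightharpoonup u$ in $\mathbb U_{ad}$ and $f_n\to f$ in $L^2(\Omega)$, the states converge uniformly and the adjoint states converge in $L^2(\Omega)$.*

(iii) *The map $j':\mathbb U_{ad}\to L^2(\Omega)$ is Lipschitz.*

*Proof.* By (2.2) and (2.3), the differences in (i) and the difference of the states in (ii) are Green's operators applied to weakly null sequences in $L^2(\Omega)$. Such sequences tend to zero in $H^{-1}(\Omega)$, so (2.1) applies. The Hölder bound makes the convergence of the states uniform, and (i) then applies to the adjoint states.

By duality, $G_V$ maps $L^1(\Omega)$ to $L^2(\Omega)$ with norm at most $C_\Omega$. Hence (2.2) gives $\|g_V^t-g_W^t\|\le C_\Omega^2\|V-W\|$. Together with (2.3), this proves (iii). ∎

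## 3. Convex combinations of adjoint states

Fix $\lambda\in\mathbb R^{\mathcal D}$ and define
$$
P_u:=\sum_{t\in\mathcal D}\lambda_t\,g^t_{a_1+u},\qquad u\in\mathbb U_{ad}.
$$
We first show that a suitable $f$ makes the tracking term nearly linear in $P_u$.

**Lemma 3.1 (linearization of the cost).** *Given $R,\eta>0$, there are a polynomial $f_0$ and constants $\varepsilon>0$ and $C_0$ such that*
$$
\Big|j_{f_0+\varepsilon\varphi}(u)-C_0-(\varphi,P_u)-\frac\alpha2\|u\|^2\Big|\le\eta\qquad\text{for all }u\in\mathbb U_{ad},\ \|\varphi\|\le R.
$$

*Proof.* Let $0<\varepsilon\le1$. All estimates below are uniform in $u$ and $\varphi$. Set $w=G_{a_1+u}\varphi$, so that $\|w\|_\infty\le C_\Omega R$ and $\sum_t\lambda_tw(t)=(\varphi,P_u)$.

Take $\psi\in C_c^\infty(\Omega)$ with $\psi(t)=y_t+\lambda_t/\varepsilon$ for $t\in\mathcal D$ and $\|\psi\|_\infty=\max_{t\in\mathcal D}|\psi(t)|$. Then $\psi+\varepsilon w$ is the state for the control $u$ and the forcing term $a(\cdot,0)-\Delta\psi+\varepsilon\varphi+r_1+r_2$, where
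$$
r_1=u\psi+a(\cdot,\psi+\varepsilon w)-a(\cdot,\varepsilon w),\qquad r_2=a(\cdot,\varepsilon w)-a(\cdot,0)-\varepsilon a_1w.
$$
By (A.3), $\|r_2\|=O(\varepsilon^2)$. The function $r_1$ vanishes outside the support of $\psi$, and its supremum has a bound that depends on $\varepsilon$ but not on that support. We choose the support so small that $\|r_1\|\le\varepsilon^2$. We then choose a polynomial $f_0$ with $\|f_0-a(\cdot,0)+\Delta\psi\|\le\varepsilon^2$.

By (2.1) and (2.3), the state $y$ for $(u,f_0+\varepsilon\varphi)$ satisfies $y(t)-y_t=\lambda_t/\varepsilon+\varepsilon w(t)+O(\varepsilon^2)$. Therefore
$$
\frac12\sum_t(y(t)-y_t)^2=\frac{|\lambda|^2}{2\varepsilon^2}+(\varphi,P_u)+O(\varepsilon),
$$
and it suffices to take $\varepsilon$ small. ∎

**Theorem 3.2 (few solutions imply short convex combinations).** *Assume that (1.1)–(1.3) has at most $k$ global solutions for every polynomial $f$. Let $u_1,\dots,u_n\in\mathbb U_{ad}$ and let $\omega_1,\dots,\omega_n$ be convex weights. Then there are $v_1,\dots,v_k\in\mathbb U_{ad}$ and convex weights $\theta_1,\dots,\theta_k$ with*
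$$
\sum_{i=1}^k\theta_iP_{v_i}=\sum_{l=1}^n\omega_lP_{u_l},\qquad\sum_{i=1}^k\theta_i\|v_i\|^2\le\sum_{l=1}^n\omega_l\|u_l\|^2.
$$

*Proof.* Let $P^*=\sum_l\omega_lP_{u_l}$ and fix $R_0>\sup_u\|P_u-P^*\|$. For $m\in\mathbb N$, let $\pi_m$ be the orthogonal projection onto the polynomials of degree at most $m$. Let $\mathcal K$ be the closed ball of radius $mR_0$ in that space.

Take $f_0$ and $\varepsilon$ from Lemma 3.1 with $R=mR_0$ and $\eta=1/m$. For $\varphi\in\mathcal K$, let $\mathcal M(\varphi)$ be the set of global solutions for $f_0+\varepsilon\varphi$, and define
$$
F(\varphi)=\operatorname{conv}\{m\,\pi_m(P_v-P^*):v\in\mathcal M(\varphi)\}\subset\mathcal K.
$$
By Lemma 2.1(ii) and weak lower semicontinuity, the graph of $\mathcal M$ is closed when $\mathbb U_{ad}$ carries the weak topology. Since $\mathbb U_{ad}$ is weakly compact, Lemma 2.1(i) shows that $F$ has closed graph. Its values are nonempty and convex, so Kakutani's theorem [9] yields $\varphi\in F(\varphi)$. Thus
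$$
\varphi=m\,\pi_m(\hat P_m-P^*),\qquad\hat P_m=\sum_{i=1}^k\theta_i^mP_{v_i^m},\qquad v_i^m\in\mathcal M(\varphi),
$$
with convex weights $\theta_i^m$.

We compare each $v_i^m$ with each $u_l$ by means of Lemma 3.1 and average with the weights $\theta_i^m\omega_l$. Since $(\varphi,\hat P_m-P^*)=m\|\pi_m(\hat P_m-P^*)\|^2$, we obtain
$$
m\|\pi_m(\hat P_m-P^*)\|^2+\frac\alpha2\sum_i\theta_i^m\|v_i^m\|^2\le\frac\alpha2\sum_l\omega_l\|u_l\|^2+\frac2m.
$$
Along a subsequence, $\theta_i^m\to\theta_i$, $v_i^m\rightharpoonup v_i$, and $\hat P_m\to\sum_i\theta_iP_{v_i}$ in $L^2(\Omega)$. As $\pi_m$ converges strongly to the identity, both assertions follow. ∎

## 4. Two or more tracking points

### 4.1. Long convex combinations

Let $t_1,t_2\in\mathcal D$ be distinct and choose $\lambda$ so that $P_u=g^{t_1}_{a_1+u}-g^{t_2}_{a_1+u}$.

**Lemma 4.1 (a nested family).** *For every $n\ge2$ there are $u_1,\dots,u_n\in\mathbb U_{ad}$ with the following property. If $\frac1n\sum_lP_{u_l}=\sum_{i=1}^k\theta_iP_{v_i}$ with $v_i\in\mathbb U_{ad}$ and convex weights $\theta_i$, then $2^k\ge n-1$.*

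*Proof.* Set $\beta=\mathtt b-\mathtt a$ and $G=G_{a_1+\mathtt b}$. Since $a_1+\mathtt b\ge\beta$, (2.1) shows that $\beta G$ has norm less than one on $L^2(\Omega)$. In particular,
$$
D\in L^2(\Omega),\quad0\le D\le\beta GD\quad\Longrightarrow\quad D=0.\tag{4.1}
$$
Moreover, by (2.2), $P_u$ is the unique solution in $L^2(\Omega)$ of
$$
p=P_{\mathtt b}+G\big((\mathtt b-u)p\big).\tag{4.2}
$$

*Step 1. Construction.* Since $P_u\ge g^{t_1}_{a_1+\mathtt b}-g_0^{t_2}$, there is a closed ball $B\subset\Omega\setminus\{t_1,t_2\}$, close to $t_1$, on which every $P_u$ is positive. Fix concentric balls $S_1,\dots,S_n\subset B$ with strictly increasing radii. By the contraction principle, there are $p_l\in L^2(\Omega)$ with
$$
p_l=P_{\mathtt b}+G\tau_l,\qquad\tau_l=\beta\,1_{\Omega\setminus S_l}\,p_l^+.
$$
By (4.2), $p_l=P_{u_l}$, where $u_l=\mathtt a$ on $\{p_l>0\}\setminus S_l$ and $u_l=\mathtt b$ elsewhere. We have
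$$
p_l-p_{l+1}=\beta G\Big(1_{\Omega\setminus S_{l+1}}(p_l^+-p_{l+1}^+)+1_{S_{l+1}\setminus S_l}\,p_l\Big).
$$
Hence (4.1) applies to $(p_{l+1}-p_l)^+$, which therefore vanishes. The same identity now gives $p_1>p_2>\dots>p_n$ in $\Omega\setminus\{t_1,t_2\}$.

*Step 2. Comparison of partial sums.* Assume that $\frac1n\sum_lp_l=\sum_i\theta_iq_i$ with $q_i=P_{v_i}$. Put $\sigma_i=(\mathtt b-v_i)q_i$. Then $\sigma_i\le\beta q_i^+$ in $\Omega$ and $\sigma_i\ge0$ in $B$. By (4.2) and the injectivity of $G$,
$$
\frac1n\sum_l\tau_l=\sum_i\theta_i\sigma_i.\tag{4.3}
$$
For $s\in[0,1]$, let $w_l(s)$ be the length of $[0,s]\cap[\frac{l-1}n,\frac ln]$. For $\xi\in\prod_i[0,\theta_i]$, let $|\xi|=\sum_i\xi_i$. Define
$$
C_s=\sum_lw_l(s)p_l,\qquad Q_\xi=\sum_i\xi_iq_i,\qquad D=\max_\xi\,(Q_\xi-C_{|\xi|}).
$$
The singular parts cancel:
$$
Q_\xi-C_{|\xi|}=G\Phi_\xi,\qquad\Phi_\xi=\sum_i\xi_i\sigma_i-\sum_lw_l(|\xi|)\tau_l.
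$$
Thus $D$ is continuous on $\bar\Omega$, and $D\ge0$ by the choice $\xi=0$.

We claim that $\Phi_\xi\le\beta D$ a.e. Put $s=|\xi|$ and choose $m\in\{1,\dots,n\}$ with $\frac{m-1}n\le s\le\frac mn$.

In $S_m$, we have $\tau_l=0$ for $l\ge m$, while $w_l(s)=1/n$ for $l<m$. By (4.3), $\Phi_\xi=\sum_i(\xi_i-\theta_i)\sigma_i\le0$ there.

At a point $x\notin S_m$, we have $\tau_l=\beta p_l^+$ for $l\le m$, while $w_l(s)=0$ for $l>m$. Let $\xi_i'=\xi_i$ if $q_i(x)>0$ and $\xi_i'=0$ otherwise. Since $|\xi'|\le s$, at $x$ we obtain
$$
\sum_i\xi_i\sigma_i\le\beta Q_{\xi'}\le\beta C_{|\xi'|}+\beta D\le\beta\sum_lw_l(s)p_l^++\beta D=\sum_lw_l(s)\tau_l+\beta D.
$$
This proves the claim. It follows that $D\le\beta GD$, so $D=0$ by (4.1). Hence $Q_\xi\le C_{|\xi|}$ for all $\xi$.

*Step 3. Counting.* Let $1\le m<n$. The function $p_m+p_{m+1}$ tends to $+\infty$ at $t_1$ and to $-\infty$ at $t_2$. It therefore has a zero $x$ in the connected set $\Omega\setminus\{t_1,t_2\}$. Then $p_m(x)>0>p_{m+1}(x)$. In particular, $x\notin B$, and $s\mapsto C_s(x)$ has its unique maximum at $s=m/n$.

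Outside $B$, (4.3) gives $\frac1n\sum_lp_l^+\le\sum_i\theta_iq_i^+$ a.e., and hence at $x$ by continuity. Let $\xi_i=\theta_i$ if $q_i(x)>0$ and $\xi_i=0$ otherwise. Then
$$
C_{m/n}(x)=\frac1n\sum_lp_l^+(x)\le Q_\xi(x)\le C_{|\xi|}(x),
$$
so $|\xi|=m/n$. Thus each of the $n-1$ numbers $m/n$ is a subset sum of $\theta_1,\dots,\theta_k$. ∎

### 4.2. Multiplicity of global solutions

**Theorem 4.2 (arbitrarily many global solutions).** *Let $\#\mathcal D\ge2$ and fix $\Omega$, $a$, $\mathtt a<\mathtt b$, $\alpha$, and $\{y_t\}_{t\in\mathcal D}$. For every $k\in\mathbb N$ there is a polynomial $f$ for which (1.1)–(1.3) has more than $k$ globally optimal controls.*

*Proof.* Otherwise, Theorem 3.2 applies to the controls of Lemma 4.1 with $n=2^k+2$ and equal weights. This gives $2^k\ge2^k+1$. ∎

The argument gives no bound on the degree or the size of $f$.

### 4.3. Failure of the second order condition

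The next result holds for any number of tracking points.

**Proposition 4.3 (second order conditions and uniqueness).** *If every stationary control satisfies (SSC), then there is only one stationary control.*

*Proof.* Let $L\ge\alpha$ be a Lipschitz constant of $j'$ and let $\tau=1/L$. Define $\Gamma u=\Pi(u-\tau j'(u))$, where $\Pi$ is the projection onto $\mathbb U_{ad}$. The map $\Gamma$ is continuous, its fixed points are the stationary controls, and
$$
j(\Gamma u)\le j(u)-\tfrac1{2\tau}\|\Gamma u-u\|^2.
$$
Hence the iterates $u^n=\Gamma^nu$ satisfy $u^{n+1}-u^n\to0$.

Take a subsequence with $u^n\rightharpoonup\bar u$ and set $\hat u=\Pi(y_{\bar u}p_{\bar u}/\alpha)$. Since $\hat u=\Pi((1-\tau\alpha)\hat u+\tau y_{\bar u}p_{\bar u})$ and $\Pi$ is nonexpansive, Lemma 2.1 gives
$$
\tau\alpha\|u^n-\hat u\|\le\|u^{n+1}-u^n\|+\tau\|y_{u^n}p_{u^n}-y_{\bar u}p_{\bar u}\|\to0.
$$
So $\bar u=\hat u$ is stationary and the subsequence converges strongly.

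By quadratic growth, the relatively open sets
$$
N_\epsilon=\{v\in\mathbb U_{ad}:\|v-\bar u\|<\sigma,\ j(v)<j(\bar u)+\epsilon\}
$$
shrink to $\bar u$ as $\epsilon\downarrow0$. For small $\epsilon$ they are invariant under $\Gamma$, by continuity and descent. Consequently, the whole sequence converges, and the map $u\mapsto\lim_n\Gamma^nu$ is continuous.

The range of this map is the set of stationary controls, which is therefore connected. It is also countable, since it consists of strict local minimizers in a separable metric space. Hence it is a single point. ∎

**Corollary 4.4 (failure of (SSC)).** *For each $f$ provided by Theorem 4.2, some stationary control violates (SSC).*

## 5. One tracking point

### 5.1. The conditioned Green's operator

For $t\in\Omega$ and $h\in L^\infty(\Omega)$, define
$$
T_V^th:=\frac{G_V(h\,g_V^t)}{g_V^t}\quad\text{in }\Omega\setminus\{t\}.
$$
If $V_s=V+s(W-V)$, then (2.2) gives
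$$
\frac d{ds}\log g^t_{V_s}=-T^t_{V_s}(W-V).\tag{5.1}
$$
For constant potentials, $\mu\mapsto g_\mu^t(x)$ is the Laplace transform of the Dirichlet heat kernel. It is therefore log-convex.

We need two published estimates. The first is the 3G theorem [6]: in a bounded Lipschitz domain of $\mathbb R^3$,
$$
\frac{g_0^x(z)\,g_0^t(z)}{g_0^t(x)}\le C(\Omega)\big(|x-z|^{-1}+|z-t|^{-1}\big).\tag{5.2}
$$
The second follows from Talenti's comparison theorem [16]. If $\omega\subset\mathbb R^2$ is bounded and open, $v\in H_0^1(\omega)$, and $-\Delta v=F$, then
$$
\|v\|_\infty\le\frac1{4\pi}\int_0^{|\omega|}F^*(r)\log\frac{|\omega|}r\,dr\le\frac{|\omega|^{1/2}}{\sqrt8\,\pi}\|F\|_{L^2(\omega)},\tag{5.3}
$$
where $F^*$ is the decreasing rearrangement of $|F|$.

**Lemma 5.1 (relative stability of Green's functions).** *For each $M>0$ there is $\kappa=\kappa(\Omega,M)$ such that, for all $t\in\Omega$, $h\in L^\infty(\Omega)$, and $0\le V,W\le M$,*
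$$
\|T_V^th\|_\infty\le\kappa\|h\|,\qquad\big\|\log(g_V^t/g_W^t)\big\|_\infty\le\kappa\|V-W\|.
$$
*If $d=2$, one can take $\kappa=|\Omega|^{1/2}$ for every $M$.*

*Proof.* By (5.1), it suffices to prove the first bound. We may assume $h\ge0$.

*Case $d=3$.* By (5.2), the bound holds for $V=0$ with some constant $\kappa_0$. Log-convexity and (5.1) give $g_V^t\ge g_M^t\ge e^{-MT_0^t1}g_0^t$. Hence we can take $\kappa=\kappa_0\exp(M\kappa_0|\Omega|^{1/2})$.

*Case $d=2$.* Let $g=g_V^t$. For $n\in\mathbb Z$, set
$$
\gamma=2^{-n}g,\qquad K=\{1\le\gamma\le2\},\qquad\Omega_n=\{\tfrac12<\gamma<4\},\qquad h_n=h\,1_{\{1\le\gamma<2\}}.
$$
Both $K$ and $\Omega_n$ are relatively compact in $\Omega\setminus\{t\}$. Let $q=G_V(h_n\gamma)$, $m=\max_Kq/\gamma$, and $m'=\max_Kq$. Then $m\le m'\le2m$. The maximum principle outside $K$ gives $q\le m\gamma$ and $q\le m'$ everywhere.

The affine function
$$
\ell(s)=\tfrac17\big[(4m-m')+(2m'-m)s\big]
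$$
has nonnegative coefficients and satisfies $\ell(\frac12)=\frac m2$ and $\ell(4)=m'$. Thus $q\le\ell(\gamma)$ on $\partial\Omega_n$ and $(-\Delta+V)(q-\ell(\gamma))\le2h_n$ in $\Omega_n$. By comparison and (5.3),
$$
q\le\ell(\gamma)+\delta\quad\text{in }\Omega_n,\qquad\delta:=\frac{2|\Omega_n|^{1/2}\|h_n\|}{\sqrt8\,\pi}.
$$
On $K$ this yields $m\le\ell(1)+\delta$ and $m'\le\ell(2)+\delta$, that is,
$$
4m\le m'+7\delta,\qquad4m'\le2m+7\delta.
$$
Hence $T_V^th_n=q/\gamma\le m\le5\delta/2$.

Each point lies in at most three of the sets $\Omega_n$. Summing over $n$ and using the Cauchy–Schwarz inequality, we obtain
$$
T_V^th\le\frac{5\sqrt3}{\sqrt8\,\pi}|\Omega|^{1/2}\|h\|\le|\Omega|^{1/2}\|h\|.\qquad∎
$$

### 5.2. Global quadratic growth

Let $\mathfrak m=C_\Omega\|f-a(\cdot,0)\|$ and let $L_a$ be the essential supremum of $|\partial_y^2a|$ on $\Omega\times[-\mathfrak m,\mathfrak m]$. Define
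$$
\Theta=1+\frac{L_a\mathfrak m}{2\Lambda},\qquad\kappa=\kappa(\Omega,C_{a,\mathfrak m}+\mathtt c).
$$
The next result allows any $\mathcal D$. Its sign hypothesis is automatic when $\#\mathcal D=1$.

**Theorem 5.2 (stationarity implies global optimality).** *Assume that $\Theta\kappa\mathtt c|\Omega|^{1/2}\le\frac14$; if $d=2$, this reads $\Theta\mathtt c|\Omega|\le\frac14$. Let $\bar u$ be stationary, and assume that the residuals $y_{\bar u}(t)-y_t$, $t\in\mathcal D$, are all nonnegative or all nonpositive. Then*
$$
j(u)\ge j(\bar u)+\frac\alpha6\|u-\bar u\|^2\qquad\forall u\in\mathbb U_{ad},\tag{5.4}
$$
*and $\bar u$ satisfies (SSC). In particular, if $\#\mathcal D=1$, the stationary control is unique.*

*Proof.* Write $\bar y=y_{\bar u}$, $\bar p=p_{\bar u}$, $h=u-\bar u$, $e=y_u-\bar y$, and $\lambda_t=\bar y(t)-y_t$. Let $V=\partial_ya(\cdot,\bar y)+\bar u$ and let $W$ be as in (2.3). Then $e=-G_W(h\bar y)$, so $\|e\|\le\mathfrak m\|h\|/\Lambda$ and
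$$
\|W-V\|\le\|h\|+\tfrac12L_a\|e\|\le\Theta\|h\|.\tag{5.5}
$$
Since the $\lambda_t$ have one sign, Lemma 5.1 gives $\sum_t\lambda_tg_W^t=r\bar p$ for a function $r>0$ with
$$
|\log r|\le\kappa\Theta\|h\|\le2\kappa\Theta\mathtt c|\Omega|^{1/2}\le\tfrac12.
$$
Therefore $|1-r|\le\frac43\kappa\Theta\|h\|$.

Using $\sum_t\lambda_te(t)=-(r\bar p\bar y,h)$, we obtain the identity
$$
j(u)-j(\bar u)=\frac12\sum_te(t)^2+\int_\Omega r\,(\alpha\bar u-\bar y\bar p)h\,dx+\alpha\int_\Omega(1-r)\bar uh\,dx+\frac\alpha2\|h\|^2.
$$
The first integral is nonnegative by (2.4). The second is at most $\frac43\kappa\Theta\mathtt c|\Omega|^{1/2}\|h\|^2\le\frac13\|h\|^2$ in absolute value. This proves (5.4).

Finally, Taylor's formula and (5.4) give $j''(\bar u)h^2\ge\frac\alpha3\|h\|^2$ for all feasible directions $h\in C_{\bar u}$. These are dense in $C_{\bar u}$ by truncation. ∎

**Remark 5.3 (dependence on $f$).** If $a$ is affine in $y$, then $\Theta=1$ and the hypothesis does not involve $f$. The dependence on $f$ can also be removed for $d=2$, $a(x,y)=y^3$, and $\mathtt a\ge0$. Indeed, $S=y_u^2+y_u\bar y+\bar y^2$ satisfies $S\ge\frac34\bar y^2$ and $4S\ge(y_u+2\bar y)^2$. Testing the equation for $e$ with $e$ gives $\|\sqrt S\,e\|\le\frac2{\sqrt3}\|h\|$. Since $W-V=h+(y_u+2\bar y)e$, (5.5) holds with $\Theta=1+4/\sqrt3$. Hence $\mathtt b|\Omega|\le\frac1{14}$ suffices for all $f$.

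### 5.3. An exact criterion

From now on, $\mathcal D=\{t\}$. For $u\in\mathbb U_{ad}$ and $h\in L^\infty(\Omega)$, write
$$
g[u]=g^t_{a_1+u},\qquad T[u]=T^t_{a_1+u},\qquad\mathcal Q_u(h)=\|h\|^2+2(uh,T[u]h).
$$
If $u_n\rightharpoonup^*u$ in $\mathbb U_{ad}$ and $h_n\rightharpoonup^*h$ in $L^\infty(\Omega)$, then
$$
T[u_n]h_n\to T[u]h\quad\text{in }L^2(\Omega).\tag{5.6}
$$
Indeed, the numerators and denominators converge in $L^2(\Omega)$ by Lemma 2.1, and the quotients are uniformly bounded by Lemma 5.1. Consider the condition
$$
\mathcal Q_u(h)\ge0\qquad\forall u\in\mathbb U_{ad},\ h\in L^\infty(\Omega).\tag{H}
$$

**Lemma 5.4 (self-improvement).** *If (H) holds, then for all $u\in\mathbb U_{ad}$ and $h\in L^\infty(\Omega)$,*
$$
\mathcal Q_u(h)\ge\int_\Omega(\mathtt b-u)(u-\mathtt a)\,(T[u]h)^2\,dx.
$$

*Proof.* Let $z=T[u]h$ and $\zeta=(\mathtt b-u)(u-\mathtt a)$. Choose $\{\mathtt a,\mathtt b\}$-valued controls $u_n\rightharpoonup^*u$. Since $u_n^2=(\mathtt a+\mathtt b)u_n-\mathtt a\mathtt b$, both $(u_n-u)^2$ and $u_n(u_n-u)$ converge weakly-$*$ to $\zeta$.

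Set $h_n=h-(u_n-u)z$. Then $h_n\rightharpoonup^*h$, $u_nh_n\rightharpoonup^*uh-\zeta z$, and $\|h_n\|^2\to\|h\|^2+\int_\Omega\zeta z^2$. By (5.6),
$$
0\le\mathcal Q_{u_n}(h_n)\to\mathcal Q_u(h)-\int_\Omega\zeta z^2\,dx.\qquad∎
$$

**Theorem 5.5 (characterization of uniqueness).** *Let $\mathcal D=\{t\}$ and $a(x,y)=a(x,0)+a_1(x)y$. Fix $\alpha>0$ and $y_t\in\mathbb R$. The following are equivalent:*

(i) *For every polynomial $f$ there is exactly one globally optimal control.*

(ii) *For every $f\in L^2(\Omega)$ there is exactly one stationary control.*

(iii) *Condition (H) holds.*

*In particular, (i) and (ii) do not depend on $\alpha$ or $y_t$.*

*Proof.* It is clear that (ii) implies (i).

*Step 1. Segments of Green's functions.* Given $u_0,u_1\in\mathbb U_{ad}$ and $s\in[0,1]$, define
$$
\gamma_s=(1-s)g[u_0]+s\,g[u_1],\qquad u_s=\frac{(1-s)u_0\gamma_0+s\,u_1\gamma_1}{\gamma_s}\in\mathbb U_{ad}.
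$$
Then $(-\Delta+a_1+u_s)\gamma_s=\delta_t$, so $\gamma_s=g[u_s]$. The map $u\mapsto g[u]$ is injective, because $a_1+u=\Delta g[u]/g[u]$ away from $t$.

By Lemma 5.1, $\gamma_1/\gamma_0$ is bounded above and away from zero. Hence $s\mapsto u_s$ is smooth in $L^\infty(\Omega)$, with
$$
h_s:=\dot u_s=(u_1-u_0)\frac{\gamma_0\gamma_1}{\gamma_s^2},\qquad\ddot u_s=-2h_s\frac{\gamma_1-\gamma_0}{\gamma_s}.
$$
Direct calculation gives $(-\Delta+a_1+u_s)(\gamma_1-\gamma_0)=-h_s\gamma_s$. Consequently,
$$
T[u_s]h_s=\frac{\gamma_0-\gamma_1}{\gamma_s},\qquad\frac{d^2}{ds^2}\frac12\|u_s\|^2=\mathcal Q_{u_s}(h_s).\tag{5.7}
$$

*Step 2. (i) implies (iii).* Apply Theorem 3.2 with $k=1$ and $\lambda=1$ to any two points of the curve $u_s$. By injectivity, $s\mapsto\|u_s\|^2$ is convex. Hence $\mathcal Q_{u_0}(h_0)\ge0$.

Now let $u_0=u$ stay a positive distance from both bounds, and let $u_1=u+\epsilon h$ with $\epsilon$ small. By Lemma 5.1, $h_0/\epsilon=h\gamma_1/\gamma_0\to h$ uniformly as $\epsilon\downarrow0$. Thus $\mathcal Q_u(h)\ge0$. By (5.6), this extends to all $u\in\mathbb U_{ad}$.

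*Step 3. (iii) implies (ii).* Let $u_0\ne u_1$ and $0<s<1$. On the set $Z=\{u_0\neq u_1\}$ we have $\mathtt a<u_s<\mathtt b$. If $\mathcal Q_{u_s}(h_s)=0$, then Lemma 5.4 and (5.7) give $\gamma_0=\gamma_1$ a.e. in $Z$. Both functions are locally $H^2$ away from $t$, so $\Delta\gamma_0=\Delta\gamma_1$ a.e. in $Z$. This forces $u_0=u_1$ a.e. in $Z$, a contradiction. Therefore $s\mapsto\|u_s\|^2$ is strictly convex.

Since $y_{u_s}(t)=(f-a(\cdot,0),\gamma_s)$ is affine in $s$, the function $s\mapsto j(u_s)$ is strictly convex as well. If $u_0$ is stationary, its derivative at zero is
$$
\int_\Omega j'(u_0)(u_1-u_0)\frac{\gamma_1}{\gamma_0}\,dx\ge0
$$
by (2.4). Hence $j(u_1)>j(u_0)$. Every stationary control is thus the unique global solution. ∎

### 5.4. The size of the threshold

**Theorem 5.6 (the uniqueness threshold).** *Let $a\equiv0$, $\mathtt a=0$, and $\mathcal D=\{t\}$. There is $\mathtt b^*=\mathtt b^*(\Omega,t)\in(0,\infty)$ such that the statements of Theorem 5.5 hold if and only if $\mathtt b\le\mathtt b^*$. Moreover:*

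(i) *If $d=2$, then $\mathtt b^*\ge1/(2|\Omega|)$.*

(ii) *If $\Omega$ is convex with inradius $\rho$, then $\mathtt b^*\le C/(\rho\operatorname{diam}\Omega)$ for an absolute constant $C$.*

*Proof.* *Step 1. Lower bounds.* Condition (H) is preserved when $\mathtt b$ decreases. By (5.6), it is also preserved under increasing limits of $\mathtt b$. Lemma 5.1 gives
$$
\mathcal Q_u(h)\ge\big(1-2\mathtt b\kappa|\Omega|^{1/2}\big)\|h\|^2.
$$
This yields $\mathtt b^*\in(0,\infty]$ and proves (i).

*Step 2. A necessary condition.* We omit the superscript $t$ and define
$$
A(\mu)=\frac1{|\Omega|}\int_\Omega\log\frac{g_0}{g_\mu}\,dx,\qquad\mu\ge0.
$$
The function $A$ is increasing and concave, with $A(0)=0$ and $A(\mu)\to\infty$ as $\mu\to\infty$. By (5.1), $A'(\mu)\le X:=|\Omega|^{-1/2}\|T_\mu1\|$.

Assume (H) and let $0<\mu<\mathtt b$. Lemma 5.4 with $u=\mu$ and $h=1$ gives $1+2\mu X\ge\mu(\mathtt b-\mu)X^2$. Equivalently, $X\le(\sqrt{\mu\mathtt b}-\mu)^{-1}$. Hence
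$$
A(\mathtt b/4)\le\int_0^{\mathtt b/4}\frac{d\mu}{\sqrt{\mu\mathtt b}-\mu}=\log4.\tag{5.8}
$$
In particular, $\mathtt b^*<\infty$.

*Step 3. Decay along rays.* Let $\Omega$ be convex, let $t=0$, and write $r=|x|$. We claim that, for $\nu>0$, the function $e^{\sqrt\nu r}g_\nu$ is nonincreasing along rays from the origin. By exhaustion with smooth convex domains, we may assume that $\Omega$ is smooth.

The function $\phi=x\cdot\nabla g_\nu+\sqrt\nu\,rg_\nu$ is nonpositive on $\partial\Omega$. It is negative near the origin, where $g_\nu$ differs from the fundamental solution of $-\Delta+\nu$ by a smooth function. In $\Omega\setminus\{0\}$,
$$
\Big(-\Delta+\nu+\frac{2\sqrt\nu}r\Big)\phi=-\frac{(d-1)\sqrt\nu}r\,g_\nu<0.
$$
The maximum principle gives $\phi\le0$, which is the claim. Consequently,
$$
g_\nu(x)\le e^{-\sqrt\nu|x|/2}g_\nu(x/2)\le e^{-\sqrt\nu|x|/2}g_0(x/2).\tag{5.9}
$$

*Step 4. Proof of (ii).* Let $x_1\in\bar\Omega$ be a point farthest from the origin and put $R=|x_1|$. Then $\rho\le R$ and $\operatorname{diam}\Omega\le2R$. Let $x_0$ be the center of an inscribed ball of radius $\rho$, and set
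$$
\omega=\tfrac34x_1+\tfrac18x_0+\tfrac18\Omega\subset\Omega,\qquad|\omega|=8^{-d}|\Omega|.
$$
For $x\in\omega$ we have $R/2\le|x|\le R$ and $B(x,\rho/8)\subset\Omega$. Thus $B(sx,\rho/16)\subset\Omega\setminus\{0\}$ for all $s\in[\frac12,1]$.

The gradient estimate for positive harmonic functions gives $|\nabla\log g_0|\le16d/\rho$ on the segment from $x/2$ to $x$. Hence $g_0(x/2)\le e^{8dR/\rho}g_0(x)$. Since the integrand of $A$ is nonnegative, (5.9) yields
$$
A(\nu)\ge8^{-d}\Big(\frac{\sqrt\nu R}4-\frac{8dR}\rho\Big).
$$
Choose $\nu=K^2/\rho^2$ with $K=32d+8^{d+1}$. Then $A(\nu)\ge2R/\rho>\log4$. By (5.8), $\mathtt b^*/4<\nu$, and concavity gives
$$
\log4\ge A(\mathtt b^*/4)\ge\frac{\mathtt b^*}{4\nu}A(\nu)\ge\frac{\mathtt b^*\rho R}{2K^2}.
$$
This proves (ii). ∎

**Corollary 5.7 (two versus three dimensions).** *In the setting of Theorem 5.6, every bounded convex $\Omega\subset\mathbb R^2$ and every $t\in\Omega$ satisfy*
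$$
\tfrac12\le\mathtt b^*(\Omega,t)\,|\Omega|\le\pi C.
$$
*In contrast, the boxes $\Omega_\epsilon=(0,\epsilon^{-2})\times(0,\epsilon)^2\subset\mathbb R^3$, $0<\epsilon\le1$, have unit volume and satisfy $\mathtt b^*(\Omega_\epsilon,t)\le2C\epsilon$ for every $t\in\Omega_\epsilon$.*

*Proof.* A planar convex domain satisfies $|\Omega|\le\rho\,|\partial\Omega|\le\pi\rho\operatorname{diam}\Omega$. The box has $\rho=\epsilon/2$ and diameter at least $\epsilon^{-2}$. Both assertions now follow from Theorem 5.6. ∎
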